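# Code-Domain NOMA: The Price of Being Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular sparse spreading outperforms dense random spreading, but it requires the users to be coordinated. We ask how much throughput a given amount of coordination can buy. About $\beta N$ users, drawn at random from a population much larger than $N$, share $N$ resources. They choose their signatures after hearing a common message of $NR$ nats. We assume Gaussian inputs, equal received powers, no fading, optimum decoding and $N\to\infty$, and we optimize over all unit-norm signatures, sparse or dense. The best throughput equals that of dense random spreading plus $R$ if and only if $R$ is at most an explicit rate $R_1>0$. We also determine it exactly up to a second explicit rate $R_2>R_1$. For integer $\beta$, the Cover–Wyner bound is attained if and only if $R\ge\log(\beta!\,e^\beta/\beta^\beta)$. As $\beta\to\infty$ at fixed SNR, we determine the gap to that bound to leading order for every fixed $R>0$. The main tool is a sharp inequality: under independent random activation, a repeated orthonormal basis maximizes the moments of order $s\in[1,2]$ of the channel determinant.

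## I. Introduction

In code-domain non-orthogonal multiple access (NOMA), users share resources and are distinguished by their signatures. Two benchmarks are classical. Independent dense signatures need no coordination and give the random-spreading throughput $C_{\rm RS}$ of Verdú and Shamai [1]. Signatures designed jointly for the active users attain the Cover–Wyner bound $\log(1+\beta\,\mathsf{snr})$ at every load $\beta\ge1$ [2], [3].

Sparse signatures can fall on either side of the first benchmark. Irregular sparse spreading lies below it [4]. Shental, Zaidel and Shamai [5] found that regular sparse spreading lies above it, and later gave a closed form [6]. They also pointed out that regularity has to be arranged by some form of scheduling. Their comparison therefore leaves a resource unaccounted for. How much coordination does the gain require, and what could the best signatures do with the same amount?

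Coordination has been quantified for orthogonal slots. Kang and Yu [7] showed that collision-free scheduling of a random active set into equally many slots costs one nat per active user, as in perfect hashing [8]. They also treated several users per slot. Song, Attiah and Yu [9] studied the cost of delivering a prescribed exchangeable assignment. Other work concerns fixed signatures with random activity and no feedback [10], [11], or feedback that adapts one user's signature [12].

We adopt the common-message model of [7], but prescribe neither the signatures nor the pattern they should form. Let $C(R)$ be the best large-system throughput per resource when the message has $R$ nats per resource. For Gaussian inputs, equal powers, no fading and a population much larger than the number of resources, we prove the following.

1. At every load and SNR, $C(R)\le C_{\rm RS}+R$, with equality exactly on an explicit interval $[0,R_1]$. On a further interval $[R_1,R_2]$, $C(R)$ is given by a tilted Poisson law (Theorem 2).
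2. At integer load, the least rate that attains the Cover–Wyner bound is $\log(\beta!\,e^\beta/\beta^\beta)$ (Theorem 3). For orthogonal slots this is a counting exponent, as in [7], [8]. The new part is the converse for arbitrary signatures.
3. As $\beta\to\infty$ with the SNR and $R>0$ fixed, the gap to the Cover–Wyner bound is asymptotic to $u/(2\beta)$, where $u\in(0,1)$ solves $u-1-\log u=2R$ (Theorem 4).

At a fixed load, we do not determine the curve between $R_2$ and saturation.

Section II describes the model. Section III proves the determinant inequality, and Section IV derives the tradeoff. Section V gives numerical values and returns to regular sparse spreading. Section VI concludes.

## II. Code-Domain NOMA with Limited Coordination

There are $N$ resources and $M$ users. The active set $\mathcal A$ is a uniformly random $K$-subset of the users. We fix sequences $K$ and $M$ such that

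$$N\to\infty,\qquad K/N\to\beta\in(0,\infty),\qquad M/N\to\infty .$$

A *book* is a list $a_1,\dots,a_M$ of unit vectors in $\mathbb C^N$. With $t=\mathsf{snr}>0$, the received signal is

$$\mathbf y=\sum_{k\in\mathcal A}a_kx_k+\mathbf n,$$

where the symbols $x_k\sim\mathcal{CN}(0,t)$ and the noise $\mathbf n\sim\mathcal{CN}(0,I)$ are independent. For a set $T$ of users, put $S_T=\sum_{k\in T}a_ka_k^*$.

A *scheme* consists of a finite family of books and a map $J=J(\mathcal A)$. The base station knows $\mathcal A$ and broadcasts $J$ once for that active set. Each active user then takes its own signature from book $J$. The rate and throughput of the scheme are

$$\frac1N H(J)\qquad\text{and}\qquad \frac1N\,\mathbb E\log\det\big(I+tS^{(J)}_{\mathcal A}\big).$$

Logarithms are natural. Define $C(R)$ as the supremum of the upper limit of the throughput, over sequences of schemes with $\limsup H(J)/N\le R$. Our constructions use fixed-length messages and can use real signatures. For a real channel, as in [5], all throughputs are halved.

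Two identities will be used repeatedly. Let $S_T$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. Each unit vector $a$ defines a probability vector $p_i(a)=|e_i^*a|^2$, and

$$\sum_{k\in T}p_i(a_k)=\lambda_i. \tag{1}$$

For $T=\mathcal A$, put $\omega_i=t(\lambda_i-\beta)/(1+\beta t)$. Since $\sum_i\lambda_i=K$,

$$\log(1+\beta t)-\frac1N\log\det(I+tS_{\mathcal A})=\frac1N\sum_i\big[\omega_i-\log(1+\omega_i)\big]+o(1), \tag{2}$$

uniformly over books and active sets. In particular, $C(R)\le\log(1+\beta t)$.

Our converses reduce to estimates for a single book.

**Lemma 1.** For any scheme and any positive functions $f_j$ of the active set,

$$\mathbb E\log f_J(\mathcal A)\le H(J)+\log\max_j\mathbb E f_j(\mathcal A).$$

*Proof.* Let $P_j=\Pr(J=j)$. By Jensen's inequality, $\mathbb E\log(P_Jf_J)\le\log\mathbb E[P_Jf_J]\le\log\sum_jP_j\,\mathbb Ef_j$. ∎

Write $\pi_\sigma$ for the Poisson law of mean $\sigma$, and set

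$$\Delta(\sigma)=\beta\log\frac\beta\sigma+\sigma-\beta,\qquad \mathcal I(q)=\sum_{n\ge0}q(n)\log(1+tn).$$

We use the result of [1] in the following equivalent form. For $K$ independent uniform vectors on the unit sphere of $\mathbb R^N$, the normalized log-determinant converges in probability to

$$C_{\rm RS}=\log(1+t\sigma_1)+\Delta(\sigma_1),\qquad\text{where }\sigma_1>0,\quad \sigma_1+\frac{t\sigma_1}{1+t\sigma_1}=\beta. \tag{3}$$

Achievability follows the random covering argument of [7]–[9].

**Lemma 2.** We have $C(r)\ge c$ for every $(r,c)$ in the closed convex hull of the following pairs:

- $(0,C_{\rm RS})$;
- $(D(q\|\pi_\beta),\mathcal I(q))$, for every finitely supported law $q$ on $\{0,1,\dots\}$ with mean $\beta$.

*Proof.* Call $(r,c)$ *attainable* if, along every sequence with $N\to\infty$ and $K/N\to\beta$, there are laws $\mu_N$ on the unit sphere with the following property. With probability $P_N\ge e^{-Nr-o(N)}$, the normalized log-determinant of $K$ independent samples is at least $c-o(1)$.

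Given such laws, draw $\lceil N/P_N\rceil$ books with independent entries. For each active set, some book succeeds with probability at least $1-e^{-N}$. Log-determinants are nonnegative, so some fixed family of books has throughput at least $c-o(1)$. Hence $C(r)\ge c$.

The attainable set is closed, by a diagonal argument. To see that it is convex, place two laws on orthogonal subspaces of dimensions $\lfloor\theta N\rfloor$ and $N-\lfloor\theta N\rfloor$, and mix them with weights $\theta$ and $1-\theta$. Exactly $\lfloor\theta K\rfloor$ samples fall in the first subspace with probability $e^{-o(N)}$. Given this event, the success probabilities and the determinants multiply.

The pair $(0,C_{\rm RS})$ is attainable by (3). For the other pairs, let $\mu_N$ be uniform on an orthonormal basis. The eigenvalues are then the occupation numbers of the basis vectors. They are distributed as $N$ independent $\pi_\beta$ variables conditioned on having sum $K$. Choose types $q_N\to q$ of mean $K/N$ on a fixed finite set. The type $q_N$ has probability $e^{-ND(q\|\pi_\beta)+o(N)}$ before conditioning, and at least this probability afterwards. It gives the value $\mathcal I(q_N)$. ∎

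## III. Spectral Analysis of Randomly Activated Signatures

The following inequality holds in every dimension.

**Theorem 1.** Let $a_1,\dots,a_M$ be unit vectors in $\mathbb C^N$, and let $T$ contain each index independently with probability $\alpha\in(0,1)$. For $t>0$ and $1\le s\le2$,

$$\mathbb E\det(I+tS_T)^s\le\Big[\mathbb E\big(1+t\,\mathrm{Poi}(\alpha M/N)\big)^s\Big]^N. \tag{4}$$

If $L=M/N$ is an integer, the Poisson variable may be replaced by $\mathrm{Bin}(L,\alpha)$. Equality then holds for an orthonormal basis repeated $L$ times.

For $s=1$ this follows from the familiar identity $\mathbb E\det(I+tS_T)=\det(I+t\,\mathbb ES_T)$; see [13] for such expected characteristic polynomials. For $s>1$ the moment depends on the geometry of the signatures, and not only on $\mathbb ES_T$.

Our proof starts from the whole population and deletes users. By (1), the total weight of the possible deletions along each eigenvector is then determined by the spectrum. We first bound the effect of one deletion. A fourth-derivative condition appears, as it does in scalar extremal moment problems [14].

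**Lemma 3.** Let $\varphi$ be smooth on $\mathbb R$, with

$$\varphi(0)>0,\quad\varphi'(0)\ge0,\quad\varphi''\ge0,\quad\varphi'''\le0,\quad\varphi''''\ge0 .$$

If $S$ is positive semidefinite with eigenvalues $\lambda_i$, and $a$ is a unit vector, then

$$\frac{\det\varphi(S-aa^*)}{\det\varphi(S)}\le\sum_ip_i(a)\frac{\varphi(\lambda_i-1)}{\varphi(\lambda_i)}. \tag{5}$$

*Proof.* Note that $\varphi>0$ and $\varphi'\ge0$ on $[0,\infty)$.

*Step 1: two eigenvalues.* Fix $\nu\in\mathbb R$. We claim that

$$z\longmapsto\varphi(\nu+\sqrt z)\,\varphi(\nu-\sqrt z) \tag{6}$$

is convex where $z>0$ and $\nu+\sqrt z\ge0$. Put $y=\sqrt z$ and $x_\pm=\nu\pm y$, and let subscripts $\pm$ denote evaluation at $x_\pm$. The second derivative of (6), multiplied by $4y^3$, is

$$y\big(\varphi_+''\varphi_--2\varphi_+'\varphi_-'+\varphi_+\varphi_-''\big)-\varphi_+'\varphi_-+\varphi_+\varphi_-' .$$

Integration by parts shows that this equals

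$$\varphi_+\Big[y(\varphi_+''+\varphi_-'')-\int\varphi''(x)\,dx\Big]+\varphi_+'\int(x_+-x)\big(\varphi''(x)-\varphi_+''\big)dx+y\varphi_+''\int(x-x_-)\varphi''(x)\,dx,$$

with all integrals over $[x_-,x_+]$. The three terms are nonnegative because $\varphi''$ is, respectively, convex, nonincreasing and nonnegative.

*Step 2: induction on the support of $p$.* Both sides of (5) depend on $a$ only through the total weight that $p$ gives to each distinct eigenvalue. We may thus assume that $p$ has support $\{1,\dots,m\}$, with $\lambda_1<\dots<\lambda_m$. For $m=1$, (5) is an equality.

Let $m\ge2$. The eigenvalues of $S-aa^*$ are the $\lambda_i$ with $i>m$, together with the roots of

$$\prod_{i\le m}(x-\lambda_i)\Big(1+\sum_{i\le m}\frac{p_i}{x-\lambda_i}\Big). \tag{7}$$

These roots satisfy $\nu_1<\lambda_1<\nu_2<\dots<\nu_m<\lambda_m$. Put $\nu=(\nu_1+\nu_2)/2$, and replace the factor $(x-\nu_1)(x-\nu_2)$ of (7) by $(x-\nu)^2-z$.

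By partial fractions, the new polynomial again has the form (7), with real weights $p_i(z)$. The vector $p(z)$ is affine and nonconstant in $z$. Its entries sum to one, because the sum of the roots is unchanged. Hence $\{z:p(z)\ge0\}$ is a compact interval with the original value of $z$ in its interior.

In the interior all $m$ weights are positive, so the roots are real and strictly interlace the $\lambda_i$. By continuity, the two moving roots remain the lowest two. Thus $z>0$ and $\nu+\sqrt z>\lambda_1\ge0$. The fixed eigenvalues are all nonnegative.

The left side of (5) is therefore a positive multiple of (6), and is convex in $z$. The right side is affine in $z$. At both endpoints $p(z)$ has smaller support, so (5) holds there by induction. It then holds on the whole interval. ∎

*Proof of Theorem 1.* By continuity, assume $1<s<2$. Put $c=1/t$. For $x\ge0$,

$$x^s=\int_0^\infty(e^{-\theta x}-1+\theta x)\,\rho(d\theta),\qquad \rho(d\theta)=\frac{\theta^{-s-1}}{\Gamma(-s)}\,d\theta,$$

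and $\rho$ is a positive measure. Let $\kappa=-\log(1-\alpha+\alpha e^{-\theta})$, so that

$$\alpha(1-e^{-\theta})\le\kappa\le\alpha\theta. \tag{8}$$

Define

$$\varphi_\alpha(x)=\int_0^\infty\big[e^{-\theta c-\kappa x}-1+\theta(c+\alpha x)\big]\rho(d\theta).$$

For $0<\alpha<1$, $\kappa$ is bounded in $\theta$. The integrand is $O(\theta^2)$ at zero and $O(\theta)$ at infinity, as are its derivatives in $x$ and $\alpha$, locally uniformly. So $\varphi_\alpha(x)$ is smooth for all real $x$. It has four properties.

(a) For integer $x\ge0$, $\varphi_\alpha(x)=\mathbb E(c+\mathrm{Bin}(x,\alpha))^s$. For real $x\ge0$, (8) gives $\varphi_\alpha(x)\le\mathbb E(c+\mathrm{Poi}(\alpha x))^s$, and dominated convergence gives $\varphi_\alpha(x)\to(c+x)^s$ as $\alpha\to1$.

(b) It satisfies the assumptions of Lemma 3. Indeed, $\varphi_\alpha''(x)=\int\kappa^2e^{-\theta c-\kappa x}\rho(d\theta)$, whose derivatives alternate in sign. Also, by (8),

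$$\varphi_\alpha(0)=c^s,\qquad\varphi_\alpha'(0)\ge\alpha sc^{s-1},\qquad\varphi_\alpha''(0)\le\alpha^2s(s-1)c^{s-2}.$$

(c) It is log-concave on $[0,\infty)$. By (b), $\varphi'^2-\varphi\varphi''$ is nonnegative at zero, and its derivative $\varphi'\varphi''-\varphi\varphi'''$ is nonnegative on $[0,\infty)$.

(d) It satisfies $\alpha\,\partial_\alpha\varphi_\alpha(x)=x[\varphi_\alpha(x)-\varphi_\alpha(x-1)]$. This equation holds for constants, for $\alpha x$ and for $(1-\alpha+\alpha e^{-\theta})^x$, and hence for the integrand.

For $w\in(\alpha,1]$, put $V_w(T)=\det\varphi_{\alpha/w}(S_T)$. Let $G(w)$ be its expectation when each index belongs to $T$ independently with probability $w$. Differentiating this finite sum gives

$$-wG'(w)=\mathbb E\Big[-w\,\partial_wV_w(T)+\sum_{k\in T}\big(V_w(T\setminus k)-V_w(T)\big)\Big].$$

Write $r_i=\varphi_{\alpha/w}(\lambda_i-1)/\varphi_{\alpha/w}(\lambda_i)$. By (d), the first term equals $V_w\sum_i\lambda_i(1-r_i)$. By Lemma 3 and (1), the sum over $k$ is at most $V_w\sum_i\lambda_i(r_i-1)$. Hence $G'\ge0$.

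Letting $w\downarrow\alpha$, and then using (c) and Jensen's inequality, we obtain

$$\mathbb E\det(cI+S_T)^s\le G(1)=\det\varphi_\alpha\Big(\sum_{k\le M}a_ka_k^*\Big)\le\varphi_\alpha(M/N)^N.$$

Both bounds now follow from (a). For a repeated basis the eigenvalues are independent binomial variables, which gives equality. ∎

## IV. The Throughput–Coordination Tradeoff

### A. Exact tradeoff up to the rate $R_2$

For $s>0$, define

$$q_s(n)=\frac{\pi_{\sigma_s}(n)(1+tn)^s}{Z_s},\qquad R_s=D(q_s\|\pi_\beta),\qquad C_s=\mathcal I(q_s).$$

Here $Z_s$ normalizes $q_s$, and $\sigma_s>0$ is chosen so that $q_s$ has mean $\beta$. This choice is unique and continuous in $s$, since the mean increases strictly from $0$ to $\infty$ with $\sigma$.

**Theorem 2.** For every $\beta>0$ and $t>0$, we have $0<R_1<R_2$ and

$$C(R)=C_{\rm RS}+R\quad(0\le R\le R_1),\qquad\qquad C(R_s)=C_s\quad(1\le s\le2).$$

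The rates $R_s$ with $1\le s\le2$ cover $[R_1,R_2]$. For all $R\ge0$ and $s\in[1,2]$,

$$C(R)\le C_s+\frac{R-R_s}{s}. \tag{9}$$

Finally, $C(R)<C_{\rm RS}+R$ whenever $R>R_1$.

*Proof.* If $q$ has mean $\beta$, then $D(q\|\pi_\sigma)=D(q\|\pi_\beta)+\Delta(\sigma)$. Therefore

$$s\,\mathcal I(q)-D(q\|\pi_\beta)=\log Z_s+\Delta(\sigma_s)-D(q\|q_s). \tag{10}$$

Since $\log(1+tn)$ is not affine in $n$, the laws $q_s$ differ from each other and from $\pi_\beta$. So $R_s>0$, and for $s<s'$, (10) gives

$$s(C_{s'}-C_s)<R_{s'}-R_s<s'(C_{s'}-C_s). \tag{11}$$

Thus $R_s$ and $C_s$ increase strictly with $s$, and they are continuous. For $s=1$ we have $Z_1=1+t\sigma_1$, and the mean condition is the equation in (3). Hence $C_1-R_1=C_{\rm RS}$.

For the converse, apply Theorem 1 with $\alpha=\sigma_sN/M$. Conditioned on $|T|=K$, the set $T$ has the law of $\mathcal A$. Since $M/N\to\infty$, Stirling's formula gives

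$$\Pr\big(\mathrm{Bin}(M,\sigma N/M)=K\big)=e^{-N\Delta(\sigma)+o(N)}. \tag{12}$$

Consequently, uniformly over books,

$$\frac1N\log\mathbb E\det(I+tS_{\mathcal A})^s\le\log Z_s+\Delta(\sigma_s)+o(1)=sC_s-R_s+o(1).$$

Lemma 1 now yields (9).

For achievability, truncate $q_s$ to $\{0,\dots,n_0\}$, readjust $\sigma$ to keep the mean equal to $\beta$, and let $n_0\to\infty$. Lemma 2 then applies to $(R_s,C_s)$. It also applies to the segment from $(0,C_{\rm RS})$ to $(R_1,C_1)$, which has slope one. These lower bounds meet (9).

If $R>R_1$, choose $s\in(1,2]$ with $R_s\le R$. By (9) and (11), $C(R)\le C_s-R_s+R<C_1-R_1+R$. ∎

### B. Reaching the Cover–Wyner bound

**Theorem 3.** Let $\beta$ be a positive integer and $t>0$. Then $C(R)=\log(1+\beta t)$ if and only if

$$R\ge R^*:=\log\frac{\beta!\,e^\beta}{\beta^\beta}.$$

*Proof.* For achievability, take the point mass at $\beta$ in Lemma 2.

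For the converse, call a set $T$ *$\varepsilon$-full* for a book if the eigenvalues of $S_T$ satisfy $\sum_i(\beta-\lambda_i)_+\le\varepsilon N$. Supersets of a full set are full. We show that

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \frac1N\log\sup_{\text{books}}\Pr(\mathcal A\text{ is $\varepsilon$-full})\le-R^*. \tag{13}$$

Fix an integer $L>\beta$. We may generate $\mathcal A$ by first choosing $LN$ users uniformly and then choosing $K$ of them. So any bound that holds for all books with $M=LN$ also holds for our population. Assume $M=LN$.

*Step 1: one deletion.* Let $\iota=\sqrt{-1}$ and $0<\delta<1$, and put

$$V(T)=\prod_{j=0}^{\beta-1}\big|\det\big(S_T-(j+\iota\delta)I\big)\big|.$$

For $k\in T$ and $p_i=p_i(a_k)$,

$$\frac{V(T\setminus k)}{V(T)}=\prod_{j=0}^{\beta-1}\Big|\sum_ip_i\Big(1-\frac1{\lambda_i-j-\iota\delta}\Big)\Big|.$$

Write $\bar x=\max(x,\beta)$ and $h_j(x)=1-1/(\bar x-j)$. Then

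$$\Big|1-\frac1{x-j-\iota\delta}-h_j(x)\Big|\le\delta+\frac{(\beta-x)_+}{\delta}.$$

The functions $h_j$ are nondecreasing, take values in $[0,1]$, and have product $1-\beta/\bar x$. By Chebyshev's association inequality, the product of their $p$-averages is at most the $p$-average of their product. With $\xi=\sum_ip_i(\beta-\lambda_i)_+\in[0,\beta]$, it follows that

$$\frac{V(T\setminus k)}{V(T)}\le\sum_ip_i\Big(1-\frac\beta{\bar\lambda_i}\Big)+(1+\delta+\xi/\delta)^\beta-1 .$$

Also $(1+\delta+\xi/\delta)^\beta\le(1+\delta)^\beta+c_\delta\xi$, where $c_\delta$ depends only on $\delta$ and $\beta$.

Suppose that $T$ is $\varepsilon$-full and $|T|=n>K$, and average over $k\in T$ using (1). The first term averages to

$$\frac1n\sum_i(\lambda_i-\beta)_+\le\frac{n-\beta N+\varepsilon N}{n},$$

and $\xi$ averages to at most $\beta\varepsilon N/n$. For large $N$, therefore,

$$\frac1n\sum_{k\in T}\frac{V(T\setminus k)}{V(T)}\le1-\frac Kn+\eta,\qquad\eta=(1+\delta)^\beta-1+c_\delta'\varepsilon, \tag{14}$$

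where $c_\delta'$ again depends only on $\delta$ and $\beta$.

*Step 2: all deletions.* We may assume that the whole population $[M]$ is $\varepsilon$-full, since otherwise no subset is. Delete uniformly chosen users until $K$ remain. If the final set is full, so were all earlier sets. Iterating (14) gives

$$\mathbb E\big[V(\mathcal A);\ \mathcal A\text{ is $\varepsilon$-full}\big]\le V([M])\prod_{n=K+1}^{LN}\Big(1-\frac Kn+\eta\Big).$$

Let $(x)_\beta=x(x-1)\cdots(x-\beta+1)$. The function $\log|x-j-\iota\delta|$ is $1/\delta$-Lipschitz, and is within $\delta$ of $\log(x-j)$ for $x\ge\beta$. So every $\varepsilon$-full set satisfies

$$\Big|\log V(T)-\sum_i\log(\bar\lambda_i)_\beta\Big|\le N\eta',\qquad\eta'=\beta\delta+\beta\varepsilon/\delta .$$

Since $\log(x)_\beta$ is increasing and concave on $[\beta,\infty)$, a full $\mathcal A$ has $V(\mathcal A)\ge(\beta!)^Ne^{-N\eta'}$, while $V([M])\le[(L+\varepsilon)_\beta]^Ne^{N\eta'}$. The upper limit in (13) is thus at most

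$$\log\frac{(L+\varepsilon)_\beta}{\beta!}+2\eta'+\int_\beta^L\log\Big(1-\frac\beta x+\eta\Big)dx .$$

As $\varepsilon\to0$ and then $\delta\to0$, this tends to

$$\log\binom L\beta+(L-\beta)\log(L-\beta)-L\log L+\beta\log\beta .$$

Letting $L\to\infty$ gives $-R^*$ and proves (13).

*Step 3: loss of throughput.* Let $R<r<R^*$. By (13), we can fix $\varepsilon>0$ such that, for large $N$, every book has $\Pr(\mathcal A\text{ is $\varepsilon$-full})\le e^{-Nr}$. Apply Lemma 1 with

$$f_j=1+e^{Nr}\,\mathbf 1\{\mathcal A\text{ is $\varepsilon$-full for book }j\}.$$

It shows that $\mathcal A$ is $\varepsilon$-full for the selected book with probability at most $R/r+o(1)$.

For $-1<\omega\le0$ we have $\omega-\log(1+\omega)\ge\omega^2/2$. By (2) and the Cauchy–Schwarz inequality,

$$\log(1+\beta t)-C(R)\ge\frac12\Big(1-\frac Rr\Big)\Big(\frac{t\varepsilon}{1+\beta t}\Big)^2>0.\qquad∎$$

### C. Heavy overload

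At large loads, every fixed positive rate can be treated.

**Theorem 4.** Fix $t>0$ and $R>0$, and let $u\in(0,1)$ solve $u-1-\log u=2R$. Then

$$\lim_{\beta\to\infty}2\beta\big[\log(1+\beta t)-C(R)\big]=u,$$

where the limit $N\to\infty$ defining $C(R)$ is taken first.

*Proof. Achievability.* Fix $u'\in(u,1)$. Let $m=\lceil\beta/(1-u')\rceil$ and $q=\mathrm{Bin}(m,\beta/m)$. Then

$$\frac{q(n)}{\pi_\beta(n)}=\frac{\pi_{m-\beta}(m-n)}{\pi_m(m)}.$$

This ratio is bounded above as $\beta\to\infty$. By the local limit theorem, its logarithm converges in law under $q$ to $-\frac12\log u'-\frac12(1-u')W^2$, with $W$ standard normal. Hence

$$\limsup_{\beta\to\infty}D(q\|\pi_\beta)\le\tfrac12(u'-1-\log u')<R .$$

The variance of $q$ is $(u'+o(1))\beta$. Taylor's formula and the binomial tail bound give $2\beta[\log(1+\beta t)-\mathcal I(q)]\to u'$. Apply Lemma 2 and let $u'\downarrow u$.

*Converse.* Fix $b>0$ and $\ell\ge1$, and put

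$$\psi(y)=\ell^2\log(1+y^2/\ell^2),\qquad\chi(y)=\frac{y^2}{y^2+\ell^2}.$$

Below, $\beta$ is large, and constants in $O(\cdot)$ depend only on $b$ and $\ell$. We claim that, uniformly over books,

$$\frac1N\log\mathbb E\exp\Big(-b\operatorname{tr}\psi\Big(\frac{S_{\mathcal A}-\beta I}{\sqrt\beta}\Big)\Big)\le-\frac12\log(1+2b)+\frac2{\ell^2}+O(\beta^{-1/2})+o(1). \tag{15}$$

Start with all users at time $\tau_0=\beta N/M$, and let each leave independently at rate $1/\tau$ until time $1$. Let $T_\tau$ be the remaining set, and define

$$Y=\frac{\tau S_{T_\tau}-\beta I}{\sqrt\beta},\qquad b_\tau=\frac b{1+2b(1-\tau)},\qquad V_\tau=e^{-b_\tau\operatorname{tr}\psi(Y)} .$$

Write $y_i=(\tau\lambda_i-\beta)/\sqrt\beta$. Between departures,

$$\partial_\tau\log V_\tau=-2b_\tau^2\sum_i\psi(y_i)-\frac{b_\tau}{\sqrt\beta}\sum_i\lambda_i\psi'(y_i). \tag{16}$$

Since $\operatorname{tr}\psi(Y)$ equals $2\ell^2\log|\det(Y-\iota\ell I)|$ plus a constant, the departure of user $k$ multiplies $V_\tau$ by

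$$|1-h\zeta|^{-2b_\tau\ell^2},\qquad h=\frac\tau{\sqrt\beta},\qquad\zeta=\sum_i\frac{p_i}{y_i-\iota\ell},\qquad p_i=p_i(a_k).$$

Here

$$2\ell^2\operatorname{Re}\zeta=\sum_ip_i\psi'(y_i),\qquad\ell\operatorname{Im}\zeta=1-\sum_ip_i\chi(y_i),\qquad\ell|\zeta|\le1 .$$

The last two relations give $\ell^2\operatorname{Re}(\zeta^2)\le-1+4\sum_ip_i\chi(y_i)$. Expanding in $h$ and applying Jensen's inequality to $(\sum_ip_i\psi'(y_i))^2$, we get

$$|1-h\zeta|^{-2b_\tau\ell^2}-1\le\sum_ip_i\big[hb_\tau\psi'(y_i)+h^2g(y_i)\big]+O(h^3),$$

where $g=-b_\tau+4b_\tau\chi+\frac12b_\tau^2\psi'^2$.

Sum over $k$ using (1), multiply by the rate $1/\tau$, and add (16). The terms linear in $\psi'$ cancel. The drift of $V_\tau$, divided by $V_\tau$, is therefore at most

$$\sum_i\Big(1+\frac{y_i}{\sqrt\beta}\Big)g(y_i)-2b_\tau^2\sum_i\psi(y_i)+O(\beta^{-1/2})\Big(N+\frac{\operatorname{tr}Y}{\sqrt\beta}\Big). \tag{17}$$

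The function $yg(y)-3b_\tau y$ is bounded. Moreover, $\psi'^2=4\ell^2\chi(1-\chi)$ and $\psi\ge\ell^2\chi$, so

$$g-2b_\tau^2\psi\le-b_\tau+4b_\tau\chi-2\ell^2b_\tau^2\chi^2\le-b_\tau+2/\ell^2 .$$

As long as $|\operatorname{tr}Y|\le N$, (17) is thus at most $N[-b_\tau+2/\ell^2+O(\beta^{-1/2})]$.

Let $\Omega$ be the event that $|\operatorname{tr}Y|\le N$ at all times, and kill the process when this condition first fails. We have $V_{\tau_0}\le1$, $\tau_0\to0$ and $\int_0^1b_\tau\,d\tau=\frac12\log(1+2b)$. By Grönwall's inequality, $N^{-1}\log\mathbb E[V_1;\Omega]$ is at most the right side of (15).

It remains to condition on the final size. The process $\tau|T_\tau|$ is a martingale with terminal law $\mathrm{Bin}(M,\beta N/M)$. Doob's inequality and the Chernoff bound show that $\Pr(\Omega^c)$ is exponentially small in $N$. By (12), $\Pr(\Omega,\ |T_1|=K)=e^{-o(N)}$. This event depends only on the sizes $|T_\tau|$, so conditionally on it $T_1$ is a uniform $K$-set. This proves (15).

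Now choose $b=(1/u-1)/2$, so that $\frac12\log(1+2b)-R=bu$. By Lemma 1 and (15), every sequence of schemes of rate at most $R$ satisfies

$$\liminf_{N\to\infty}\frac1N\,\mathbb E\operatorname{tr}\psi\Big(\frac{S^{(J)}_{\mathcal A}-\beta I}{\sqrt\beta}\Big)\ge u-\frac2{b\ell^2}-O(\beta^{-1/2}).$$

In (2) we have $\omega_i=\gamma y_i/\sqrt\beta$, with $y_i=(\lambda_i-\beta)/\sqrt\beta$ and $\gamma=\beta t/(1+\beta t)$. Since $\psi(y)\le\min(y^2,\ell|y|)$,

$$\omega_i-\log(1+\omega_i)\ge\frac{\omega_i^2}{2(1+|\omega_i|)}\ge\frac{\gamma^2}{2\beta}\cdot\frac{\psi(y_i)}{1+\ell/\sqrt\beta}.$$

Combine the last two displays with (2). Letting $\beta\to\infty$ and then $\ell\to\infty$ completes the proof. ∎

## V. Numerical Results and Regular Spreading

The table evaluates Theorems 2 and 3 at $\beta=1$ and $\mathsf{snr}=10$, in nats per complex resource.

| Operating point | $R$ | $C(R)$ |
|---|---|---|
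| Dense random spreading | 0 | 1.888 |
| End of the linear segment, $R_1$ | 0.142 | 2.030 |
| End of the exact arc, $R_2$ | 0.414 | 2.217 |
| Cover–Wyner bound, $R^*$ | 1 | 2.398 |

Here Theorem 2 covers about 65% of the gap between the two classical benchmarks. The regular ensemble of [5] with two resources per user gives $\log\frac{11+\sqrt{21}}2\approx2.053$. The least coordination rate at which any scheme matches it is about $0.17$.

In general, Theorem 2 shows that the advantage found in [5] must be paid for when the population is large. Any scheme that delivers it needs a rate at least equal to its gain over dense spreading.

Sparsity itself can be free. The basis in Lemma 2 is arbitrary. For any fixed $d$, we may take the columns of a block-diagonal matrix of normalized $d\times d$ Fourier blocks, leaving fewer than $d$ resources unused. Each signature then has exactly $d$ nonzero entries, all of equal magnitude.

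These signatures attain the optimum on $[R_1,R_2]$ and in Theorem 3, and they attain the leading-order optimum in Theorem 4. At $R^*$, with $K=\beta N$ and $d\mid N$, the selected signature matrix is $(d,\beta d)$-regular with probability tending to one. So at integer loads, a regular sparse matrix reaches the Cover–Wyner bound with the least possible coordination. For $d\ge2$ its graph has short cycles, unlike the graphs of [5].

## VI. Concluding Remarks

For Gaussian inputs at equal powers and a large population, each nat of coordination buys exactly one nat of throughput up to the rate $R_1$. We determined the optimum further up to $R_2$, the saturation rate at integer loads, and the leading-order tradeoff at every fixed positive rate in heavy overload. All three converses hold for arbitrary unit-norm signatures.

The curve between $R_2$ and saturation remains open at fixed load, and the formula $C(R_s)=C_s$ cannot describe all of it at every load. Suppose that $\beta>1$ is not an integer. Then $C_s$ stays bounded away from $\log(1+\beta t)$, while the slope $1/s$ given by (11) tends to zero. On the other hand, the pair $(\beta,\log(1+\beta t))$ is attainable: $K$ samples from a unit-norm tight frame of size $K$ [3] use each vector once with probability $K!/K^K$. Mixing with this scheme beats the parametric curve for large $s$. The saturation rate at such loads is also open, as are the corresponding tradeoffs with fading and with linear receivers.
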